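\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\DP}{\textsc{Disjoint-Path TSP}$_2$}
\newcommand{\DT}{\textsc{Disjoint-TSP}$_2$}
\newcommand{\PoD}{\mathit{PoD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Hr}{H_{\mathrm{red}}}
\newcommand{\Hb}{H_{\mathrm{blue}}}

\begin{document}
\title{The Price of Two Disjoint Tours by Counting Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
De Berg, L\'opez Mart\'inez and Spieksma compared the longer of two
edge-disjoint tours, or Hamiltonian paths, with a single optimal one, and
called the worst-case ratio the \emph{Price of Diversity}. We determine this
price in each of their settings by a short argument that needs no computer
search. In general metrics it is $3$ for paths and $2$ for tours. For paths
between the extreme points of an evenly spaced set on a line it is $13/7$,
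and $8/5$ asymptotically. For tours through evenly spaced points on a circle,
with arc-length distances, it is also $8/5$ asymptotically, but the worst case
is $23/13$, which corrects the previously stated value $13/7$. In both evenly
spaced settings the argument gives the exact optimum of every instance.
\keywords{Diverse Solutions \and TSP \and Path TSP \and Price of Diversity}
\end{abstract}

\section{Introduction}

A planner who wants a backup for a traveling salesman tour may ask that the
two tours have no edge in common. The cheap edges must then be divided between
them, and the longer tour can cost considerably more than a single optimal
one. De Berg, L\'opez Mart\'inez and Spieksma~\cite{BLS} introduced the
\emph{Price of Diversity (PoD)} to measure this loss, and studied it on the
line, on the circle, and in general metric spaces.

In this paper we derive the lower bounds for all three settings from one
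observation: \emph{two edge-disjoint tours together have at least six edges
leaving any set of two or three vertices}. On the line, this restricts where
both paths can cross a cut just once. A simple swapping rule shows that the
resulting bound is attained.

\subsubsection{Our problems and results.}
The input is a complete graph on $n$ vertices whose edge costs $c$ form a
metric. The \emph{cost of a pair} of paths or tours is the larger of their two
costs. In \DP{} we are also given vertices $s,t$, and we seek a cheapest pair
of edge-disjoint Hamiltonian $(s,t)$-paths. In \DT{} we seek a cheapest pair
of edge-disjoint tours.

Section~\ref{sec:line} treats evenly spaced points on a line, with $s$ and $t$
at the ends. There the PoD is $\frac{13}{7}$, and $\frac85$ asymptotically.
The lower bound in~\cite{BLS} combines an analysis of local configurations, a
case distinction modulo~$3$, an induction over cut-points and a computer
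search; the upper bound concatenates ten precomputed pairs of paths. We use one
count and one rule instead, and they match for every $n\ge6$.

Section~\ref{sec:circle} treats evenly spaced points on a circle. We confirm
the asymptotic value $\frac85$ and the upper bound $\frac{13}{7}$. However,
the statement in (the arXiv version of)~\cite{BLS} that the PoD \emph{equals}
$\frac{13}{7}$ on the circle is incorrect. We prove that it equals
$\frac{23}{13}$.

Section~\ref{sec:metric} shows that in general metrics the PoD is $3$ for
paths and $2$ for tours. The lower bound for tours, which in~\cite{BLS} rests
on five structural claims and a case analysis, is immediate from the
observation above.

\subsubsection{Related Work.}
The closest work is~\cite{BLS}, and we know of no other proof of its theorems.
We keep several of its ideas: measuring cost by the depths of segments, the
parity of these depths, closing paths into tours, the instance with one long
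segment, and the pair of tours in Lemma~\ref{lem:zigzag}, used there for
even~$n$. Alternating swaps are visible in several of its precomputed paths,
and two claims in its appendix amount to excluding distance~$2$ between the
segments that we call light. What we add is the degree count, which excludes
distances $2$ and $3$ together, and the proof that this condition alone
determines the optimum on the line. Everything we use is proved below.

Minimizing the total cost of edge-disjoint tours is the peripatetic salesman
problem of Krarup~\cite{Kra}. For two tours in a metric, Baburin et
al.~\cite{BGK} and Della Croce et al.~\cite{DPW} give approximation algorithms
that start from one good tour, as Lemma~\ref{lem:zigzag} does, and Ageev and
Pyatkin~\cite{AP} give a $2$-approximation. The count in
Lemma~\ref{lem:count} is a finite form of the fact that a set of integers
avoiding the differences $2$ and $3$ has density at most $\frac25$. This is a
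special case of a result of Cantor and Gordon~\cite{CG}.

\section{Preliminaries}

\subsubsection{The PoD Framework.}
Let $\OPT$ be the cost of a single optimal path or tour. The \emph{ratio} of
an instance is the cost of a cheapest edge-disjoint pair divided by $\OPT$.
For a class of instances, $\PoD$ is the supremum of the ratios, and
$\PoD^\infty$ is the limit as $n\to\infty$ of the supremum over instances with
$n$ vertices.

Only instances that admit a pair are counted, so we assume $n\ge5$ for tours
and $n\ge6$ for paths. Indeed, a vertex of degree $2$ in both solutions needs
four distinct neighbors. For paths with $n=5$, all three inner vertices would
therefore be joined to $s$, which has only two edges in total.

\subsubsection{Notation.}
For a graph $G$ and a vertex set $X$, let $d_G(X)$ be the number of edges of
$G$ with exactly one end in $X$. For $m\ge5$ put
\[
 q(m)=\Big\lfloor\frac m5\Big\rfloor+\Big\lfloor\frac{m+1}5\Big\rfloor,
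 \qquad
 F(m)=m+2\Big\lceil\frac{m-q(m)}2\Big\rceil .
\]
The first values are
\[
\begin{array}{c|ccccccccc}
 m    &\ 5\ &\ 6\ &\ 7\ &\ 8\ &\ 9\ &\ 10\ &\ 11\ &\ 12\ &\ 13\ \\ \hline
 q(m) &2&2&2&2&3&4&4&4&4\\
 F(m) &9&10&13&14&15&16&19&20&23
\end{array}
\]
Since $\frac{2m-6}5\le q(m)\le\frac{2m}5$, we have
$\frac{8m}5\le F(m)\le\frac{8m+11}5$. Using these bounds for $m\ge13$ and the
table for smaller $m$, we get
\begin{equation}\label{eq:F}
 \lim_{m\to\infty}\frac{F(m)}m=\frac85,
 \qquad\text{and}\qquad
 \frac{F(m)}m\le\frac{23}{13}\quad\text{for } m\notin\{5,7\}.
\end{equation}

\subsubsection{Two counting lemmas.}
The first lemma is the observation from the introduction. The second will turn
it into a bound on cost.

\begin{lemma}\label{lem:six}
Let $|X|\in\{2,3\}$. Suppose that every vertex of $X$ has degree $2$ in each
of two simple graphs $G_1,G_2$, and that these graphs share no edge with both
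ends in $X$. Then $d_{G_1}(X)+d_{G_2}(X)\ge6$.
\end{lemma}
\begin{proof}
Let $k=|X|$. Over both graphs, the degrees in $X$ add up to $4k$, and edges
inside $X$ contribute at most $2\binom k2$. This leaves at least $k(5-k)=6$.
\qed
\end{proof}

\begin{lemma}\label{lem:count}
Let $m\ge5$, and let $a_1,\dots,a_m$ and $b_1,\dots,b_m$ be positive odd
integers. Call $i$ \emph{light} if $a_i=b_i=1$. If no two light indices differ
by $2$ or $3$ modulo $m$, then $\max(\sum_i a_i,\sum_i b_i)\ge F(m)$.
\end{lemma}
\begin{proof}
We first show that the number $\ell$ of light indices is at most $q(m)$. We
may assume $\ell\ge1$. The $\ell$ gaps between cyclically consecutive light
indices add up to $m$. Each gap is $1$ or at least $4$, and no two consecutive
gaps are both~$1$. So at least half of the gaps are at least $4$, and
\[
 \ell+3\lceil \ell/2\rceil\le m .
\]
The left side is the $\ell$-th term of the sequence $4,5,9,10,14,15,\dots$,
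which has exactly $q(m)$ terms up to $m$. Thus $\ell\le q(m)$.

At every other index, $a_i\ge3$ or $b_i\ge3$. Hence one of the two sequences
has at least $\lceil(m-q(m))/2\rceil$ terms that are $3$ or more, and its sum
is at least $F(m)$. \qed
\end{proof}

\section{The Price of Diversity of Paths on the Uniform Line}\label{sec:line}

In this section the vertices are the points $0,1,\dots,m$ of the real line,
where $m=n-1\ge5$. We take $s=0$ and $t=m$, so $\OPT=m$.

\begin{theorem}\label{thm:line}
On $n\ge6$ points at unit spacing on a line, with $s$ and $t$ the extreme
points, the optimum of \DP{} is $F(n-1)$. For this class,
$\PoD=\frac{13}7$ and $\PoD^\infty=\frac85$.
\end{theorem}

We prove the lower bound $F(m)$ in Section~\ref{sec:linelb} and attain it in
Section~\ref{sec:linealg}. The values of $\PoD$ and $\PoD^\infty$ then follow
from~\eqref{eq:F}, since $F(5)=9$, $F(7)=13$ and
$\frac{23}{13}<\frac95<\frac{13}7$.

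\subsection{A Lower Bound}\label{sec:linelb}

\emph{Segment} $i$ is the interval $[i-1,i]$. Its \emph{depth} $\mu_H(i)$ in a
Hamiltonian $(s,t)$-path $H$ is the number of edges of $H$ that cover it, so
$c(H)=\sum_{i=1}^m\mu_H(i)$. Each segment separates $s$ from $t$, so all
depths are odd. Given two paths, we call a segment \emph{light} if it has
depth $1$ in both.

\begin{lemma}\label{lem:linelb}
For every pair $H_1,H_2$ of edge-disjoint Hamiltonian $(s,t)$-paths,
segment~$2$ is not light, and the cost of the pair is at least $F(m)$.
\end{lemma}
\begin{proof}
Extend both paths by the dummy edges $\{-1,0\}$ and $\{m,m+1\}$. The vertices
$0,\dots,m$ now have degree $2$ in each path, and the segments $0,1,m,m+1$ are
light.

Let $0\le i<j\le m+1$ with $j-i\in\{2,3\}$. Every edge leaving
$X=\{i,\dots,j-1\}$ covers segment $i$ or segment $j$. If both segments were
light, we would have $d_{H_1}(X)+d_{H_2}(X)\le4$, contrary to
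Lemma~\ref{lem:six}. So no two light segments differ by $2$ or $3$.

In particular, the segments $2,3,m-2,m-1$ are not light. The condition
therefore remains true when the segments $1,\dots,m$ are read cyclically, and
Lemma~\ref{lem:count} applies to the two sequences of depths. \qed
\end{proof}

\subsection{An Algorithm for Paths}\label{sec:linealg}

We choose the light segments first, packing them as densely as the lower bound
allows:
\[
 L=\{\,i:\ 0\le i\le m-4,\ \ i\equiv0\text{ or }1 \pmod 5\,\}\cup\{m,m+1\}.
\]
The set $L$ contains $0,1,m,m+1$, and no two of its elements differ by $2$ or
$3$. Its first part has $\lfloor(m+1)/5\rfloor+\lfloor m/5\rfloor$ elements,
so exactly $q(m)$ elements of $L$ lie in $\{1,\dots,m\}$.

\medskip\noindent\textbf{Algorithm \texttt{Swap}.}
Color the segments in $\{1,\dots,m\}\setminus L$ alternately red and blue,
from left to right. Obtain $\Hr$ from the sequence $(0,1,\dots,m)$ by swapping
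the two endpoints of each red segment. Obtain $\Hb$ in the same way from the
blue segments.
\medskip

For example, for $m=10$ the segments $2,4,8$ are red and $3,7,9$ are blue. The
algorithm returns two paths of cost $16$:
\[
 \Hr=(0,2,1,4,3,5,6,8,7,9,10),\qquad \Hb=(0,1,3,2,4,5,7,6,9,8,10).
\]

\begin{lemma}\label{lem:swap}
For $m\ge5$, Algorithm \texttt{Swap} returns two edge-disjoint Hamiltonian
$(s,t)$-paths. All depths are at most $3$, and the pair has cost $F(m)$.
\end{lemma}
\begin{proof}
No two red segments are adjacent, and segments $1$ and $m$ are uncolored. So
the red swaps are disjoint and fix $s$ and $t$. If segment $i$ is red, the
$i$-th edge of $\Hr$ covers just that segment. Otherwise it covers exactly
segment $i$ and those of its two neighbors that are red. It follows that:
\begin{enumerate}
\item[(a)] red segments have depth $3$ in $\Hr$, and the others have
 depth~$1$;
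\item[(b)] the two segments immediately outside an edge of $\Hr$ are not red;
\item[(c)] an edge of $\Hr$ has length at most $3$, and if it has length $3$,
 the leftmost segment it covers is red.
\end{enumerate}
The same holds for blue. By (b), an edge common to both paths has a segment of
$L$ immediately on each side. These two segments do not differ by $2$ or $3$,
so the edge does not have length $1$ or $2$. By (c), its leftmost segment is
then both red and blue, which is impossible.

Finally, the more frequent color is used $\lceil(m-q(m))/2\rceil$ times, so by
(a) the pair has cost $F(m)$. \qed
\end{proof}

\section{The Price of Diversity of Tours on the Uniform Circle}
\label{sec:circle}

We now place the vertices $1,\dots,n$, read modulo $n$, at unit spacing on a
circle of length $n$. As in~\cite{BLS}, the cost of an edge is the length of a
shortest arc between its ends, so $\OPT=n$.

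\begin{theorem}\label{thm:circle}
On $n\ge5$ points at unit spacing on a circle of length $n$, with arc-length
distances, the optimum of \DT{} is $\min\{F(n),2n-2\}$. For this class,
$\PoD=\frac{23}{13}$ and $\PoD^\infty=\frac85$.
\end{theorem}

The formula is proved in the next two subsections. It gives the ratios
$\frac85$, $\frac{12}7$ and $\frac{23}{13}$ for $n=5$, $7$ and $13$, of which
the last is the largest. The values of $\PoD$ and $\PoD^\infty$ then follow
from~\eqref{eq:F}.

\subsection{A Lower Bound}

Draw each edge along a shortest arc, breaking ties arbitrarily. Segment $i$ is
the unit arc from $i-1$ to $i$, and depths and light segments are defined as
before. The cost of a tour is again the sum of its depths.

\begin{lemma}\label{lem:circlelb}
Every pair of edge-disjoint tours has cost at least $\min\{F(n),2n-2\}$.
\end{lemma}
\begin{proof}
Let $T$ be a tour, let $i\ne j$ be segments, and let $X=\{i,\dots,j-1\}$, read
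cyclically. An edge with exactly one end in $X$ covers exactly one of the two
segments, and any other edge covers both or neither. Hence
\begin{equation}\label{eq:cut}
 \mu_T(i)+\mu_T(j)\ge d_T(X),
\end{equation}
and the two sides have the same parity. As $d_T(X)$ is even and positive, all
depths of $T$ have the same parity, and at most one of them is $0$.

If one of the two tours has even depths, it thus costs at least $2(n-1)$.
Otherwise all depths of both tours are odd. By~\eqref{eq:cut} and
Lemma~\ref{lem:six}, no two light segments differ by $2$ or $3$ modulo $n$, so
Lemma~\ref{lem:count} gives cost at least $F(n)$. \qed
\end{proof}

\subsection{An Algorithm for Tours}

The algorithm returns the cheaper of two pairs. For the first, run
\texttt{Swap} with $m=n$ and identify the vertices $0$ and $n$. In both paths,
the neighbor of $0$ lies in $\{1,2\}$ and the neighbor of $n$ lies in
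$\{n-2,n-1\}$. These sets are disjoint for $n\ge5$, so no two edges are
identified. No edge becomes longer, so we obtain edge-disjoint tours of cost at
most $F(n)$.

The second pair has cost at most $2n-2$. It comes from applying the next lemma
to the tour $(1,\dots,n)$.

\begin{lemma}\label{lem:zigzag}
Let $T$ be a tour in any metric on $n\ge5$ points, and let $w$ be the cost of
its cheapest edge. Then there are two edge-disjoint tours, each of cost at most
$2c(T)-2w$.
\end{lemma}
\begin{proof}
Write $T=(v_1,\dots,v_n)$ with $c(v_nv_1)=w$. Let $T_1$ visit the odd indices
in increasing order and then the even indices in decreasing order. Its edges
are $v_1v_2$, $v_{n-1}v_n$, and $v_iv_{i+2}$ for $1\le i\le n-2$. Let
$T_2=(v_1,v_n,v_2,v_3,\dots,v_{n-1})$. Its edges are $v_iv_{i+1}$ for
$2\le i\le n-2$, and three edges whose indices differ by at least $n-2\ge3$.
So the tours are edge-disjoint. The triangle inequality gives
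$c(T_1)\le2(c(T)-w)$ and $c(T_2)\le c(T)+2w$. The second bound is at most the
first, because $4w\le c(T)$. \qed
\end{proof}

\begin{remark}
The tour algorithm of~\cite{BLS} for the uniform circle only closes up pairs of
paths, and its worst case $\frac{13}7$ comes from $n=7$. On that instance the
edge-disjoint tours $(1,3,5,7,6,4,2)$ and $(1,7,2,3,4,5,6)$ cost $12$ and $9$.
This is why the value $\frac{13}7$ does not carry over from the line to the
circle.
\end{remark}

\section{The PoD of Paths and Tours in General Metrics}\label{sec:metric}

\begin{theorem}\label{thm:metric}
Over all metric instances, \DP{} has $\PoD=3$ and \DT{} has $\PoD=2$. The same
values hold over the instances of any fixed size $n$, where $n\ge6$ for paths
and $n\ge5$ for tours.
\end{theorem}

One family of instances gives both lower bounds, and the constructions above
give both upper bounds.

\subsection{Lower Bounds}

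Take $n$ points on a line, with $s$ and $t$ at the ends. Give the second
segment length $W$ and all other segments length $1$. An optimal path costs
$W+n-2$, and an optimal tour costs twice that.

Depths depend only on the order of the points. So by Lemma~\ref{lem:linelb},
one of any two edge-disjoint paths covers the second segment at least three
times, and costs at least $3W$. For two edge-disjoint tours, apply
Lemma~\ref{lem:six} to the set $X$ of the first two points. One tour $T$ has
$d_T(X)\ge3$, hence $d_T(X)\ge4$ by parity, and it costs at least $4W$. Letting
$W\to\infty$ gives the lower bounds $3$ and $2$.

\subsection{Algorithms}

For paths, label the vertices $0,\dots,m$ along an optimal Hamiltonian
$(s,t)$-path and run \texttt{Swap} on the labels. By the triangle inequality
and Lemma~\ref{lem:swap}, each returned path $H$ satisfies
\[
 c(H)\le\sum_{i=1}^m\mu_H(i)\,c(\{i-1,i\})\le3\,\OPT .
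\]
For tours, Lemma~\ref{lem:zigzag} applied to an optimal tour gives a pair of
cost at most $2\,\OPT$. This proves Theorem~\ref{thm:metric}.

\section{Concluding remarks}

The proof explains the constant $\frac85$ on the line. At most two fifths of
the segments are light. Each remaining segment adds at least $2$ to the cost of
one path, and alternating swaps divide this extra cost evenly, which gives
$1+\frac35$ per segment in the limit.

The case of $k>2$ disjoint solutions, raised in~\cite{BLS}, is not settled
here. The count in Lemma~\ref{lem:six} does extend: $k$ edge-disjoint tours
together have at least $r(2k+1-r)$ edges leaving any set of $r$ vertices. It
would be interesting to know whether these inequalities and parity still
determine the price of diversity.

\end{document}
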